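# Exact Disturbance Rejection by Prescribed-Time Observers for Linear Systems on Hilbert Spaces, with Gain Thresholds for the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a prescribed-time observer can reject unknown inputs exactly in infinite dimensions. It treats linear systems on separable Hilbert spaces with a bounded output operator and an admissible input operator. A Luenberger gain that cancels the error at time $T$, from every starting time and for every square-integrable input, is proved to exist if and only if a qualitative unique continuation property holds. The gain can be taken of Kalman–Bucy type with a measurement weight $\mu(t)$, and the observer does not peak when started at time zero.

For the heat equation with unknown boundary flux, the weights that give exact rejection are identified. With an interior sensor patch, the condition is $\int_0^T\mu=\infty$, so a gain of size $1/(T-t)$ suffices. For a rod measured at its insulated end, it is $\int_0^T\mu(t)(T-t)^k\,dt=\infty$ for all $k$. If unknown sources also cover the patch, the condition becomes $\int_0^T(T-t)^{-1/2}\log^+\mu(t)\,dt=\infty$. This last condition is sufficient for $C^2$ interfaces and regularly growing weights, and necessary for flat interfaces and monotone weights.

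## I. Introduction

A prescribed-time observer reaches the true state at an instant $T$ chosen by the designer, using a gain that grows without bound as $t\to T$ [2]. Abedou and Mameche [1] point out that this growth also provides robustness. For triangular systems of order $N$, their observer removes a bounded perturbation of the last equation without knowing its size. Their simulations also show reduced peaking and recovery of the disturbance. The argument relies on a finite chain of integrators between the disturbance and the sensor, and the last gain has size $(T-t)^{-N(1+m)}$ with $m>0$.

In finite dimensions, unknown-input estimation is governed by strong observability and detectability [3], and sliding modes give exact estimates [4]. Distributed systems are less well understood. A rod heated at one end and measured at the other behaves like a chain with $N=\infty$, for which the gain of [1] has no meaning. Unknown-input observers are available under structural conditions or for particular boundary configurations [5], [6], and they converge asymptotically.

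Finite-time and prescribed-time designs for partial differential equations use backstepping [7], [8] or spectral inequalities [9], and these works treat models without unknown inputs. The optimal-cost feedback of [9] has gains of size $\exp(c/(T-t))$. Its extension to disturbances in [10] concerns exponential stabilization by feedback.

This paper asks whether the robustness found in [1] survives without the integrator chain, and how much gain it needs. There are three results.

1. A weighted Kalman–Bucy observer rejects all unknown inputs exactly if and only if every trajectory with finite weighted output energy ends at zero (Theorem 1).
2. For the class described in the abstract, unique continuation on each interval $[s,T]$ is necessary and sufficient for the existence of a gain that works from every starting time (Theorem 2). No observability inequality, compactness, relative degree or matching condition is assumed.
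3. For the heat equation, three sensor configurations give three different thresholds (Theorem 3). All lie far below $\exp(c/(T-t))$. The first is optimal among all Luenberger gains (Corollary 1).

The filter and its least-squares interpretation are classical [11], [12]. The contribution is its exactness at a singular terminal time. The main analytic step is a unique continuation theorem for the heat equation at the decay rate $\exp(-c/\sqrt{T-t})$, which to our knowledge is new. The integral in it is Krein's integral for the Stieltjes moment problem [13], in the variable $1/(T-t)$. The proof uses the complex geometry of the heat kernel known from the study of reachable states [14], [15]. The counterexample uses Ingham's infinite product [16].

Section II, **Preliminaries and Problem Formulation**, defines the observer. Section III, **Robustness Analysis of the Prescribed-Time Observer**, contains the theorems and proofs. Section IV, **Examples**, returns to peaking and disturbance estimation.

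## II. Preliminaries and Problem Formulation

### A. Preliminaries

***Definition 1:*** A *weight* is a continuous function $\mu:[0,T)\to(0,\infty)$. The space $L^2_\mu$ consists of the signals $v$ with $\int_0^T\mu\|v\|^2dt<\infty$.

***Lemma 1*** (Denjoy–Carleman [17, Sec. 1.3]): Let $(b_m)_{m\ge1}$ be positive and nondecreasing, with $\sum 1/b_m=\infty$. Let $K\in C^\infty([0,S])$ satisfy $|K^{(m)}|\le c^{m+1}b_m^m$ for some $c$ and all $m\ge1$. If $K$ and all its derivatives vanish at $0$, then $K=0$.

For a convergent power series $F(\zeta)=\sum c_m\zeta^m$, define the Borel transform
$$\mathcal BF(s)=\sum_{m\ge0}\frac{2c_m s^m}{\Gamma((m+1)/2)}.$$
This is an entire function. Termwise integration gives
$$F(\xi)=\int_0^\infty \mathcal BF(\xi u)\,e^{-u^2}du \tag{1}$$
for $\xi\ge0$ smaller than the radius of convergence. If $F$ is entire, Hankel's formula for $1/\Gamma$ gives
$$\mathcal BF(s)=\frac1{\pi i}\int_{\mathcal H_r}F(s\,u^{-1/2})\,e^u\,u^{-1/2}du. \tag{2}$$
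Here $r>0$ is arbitrary, and $\mathcal H_r$ consists of the circle $|u|=r$ and the two sides of the cut $(-\infty,-r]$.

We also use the fact that a solution of the heat equation is smooth, and analytic in space, wherever no source acts. This holds at $t=T$ too, since the solution can be continued with zero inputs.

### B. Problem Formulation

Let $Z$, $U$, $Y$ be separable Hilbert spaces. Consider
$$\dot z=Az+Bd,\qquad y=Cz+v, \tag{3}$$
where $d$ is an unknown input and $v$ is measurement noise. Unless noise is mentioned, $v=0$.

***Assumption 1:*** The operator $A$ generates a strongly continuous semigroup $S(t)$ on $Z$, and $C:Z\to Y$ is bounded.

***Assumption 2:*** The input $d$ belongs to $L^2(0,T;U)$, with no known bound. The operator $B$ is admissible [18], so the mild solution lies in $C([0,T];Z)$ and depends boundedly on $(z(0),d)$.

***Remark 1:*** As in [1], $d$ may contain unmodeled nonlinear dynamics, provided they enter through $B$ and are square-integrable along the actual trajectory. Known inputs can be copied into the observer and are omitted.

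Let $\mathcal D=Z\times L^2(0,T;U)$. Write the solution with data $p\in\mathcal D$ as $z(t)=M(t)p$, and put $N(t)=CM(t)$. The family $M(t)$ is strongly continuous on $[0,T]$. If $\mathcal D_s$ denotes the data whose input vanishes after time $s$, then
$$M(s)=0\ \text{ on }\mathcal D_s^\perp,\qquad M(t)=S(t-s)M(s)\ \text{ on }\mathcal D_s\quad(t\ge s). \tag{4}$$

The observer is
$$\dot{\hat z}=A\hat z+L(t)(y-C\hat z). \tag{5}$$
A *gain* is a strongly measurable family of bounded operators $L(t):Y\to Z$ whose norm is locally bounded on $[0,T)$. For each gain, (5) has a unique mild solution on $[0,T)$.

To a weight $\mu$ we associate the gain
$$L_\mu(t)=\mu(t)P(t)C^*,\qquad P(t)=M(t)\big(I+W(t)\big)^{-1}M(t)^*,\qquad W(t)=\int_0^t\mu N^*N\,ds. \tag{6}$$
The last integral is taken in the strong sense. The operator $P$ is the Kalman–Bucy covariance, which formally solves
$$\dot P=AP+PA^*+BB^*-\mu PC^*CP,\qquad P(0)=I.$$
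Only formula (6) is used below. It gives
$$\|L_\mu(t)\|\le \mu(t)\,\|C\|\,\sup_{s\le T}\|M(s)\|^2. \tag{7}$$

***Definition 2:*** A weight $\mu$ is *determining* if every trajectory of (3) on $[0,T]$ with $Cz\in L^2_\mu$ satisfies $z(T)=0$.

The objective is to decide when the error $e=z-\hat z$ tends to zero in $Z$ as $t\to T$, for every initial error and every input.

## III. Robustness Analysis of the Prescribed-Time Observer

### A. Estimation Error Dynamics

With $p=(e(0),d)$, the error is the unique continuous solution of
$$e(t)=M(t)p-\int_0^tS(t-s)L(s)\big(Ce(s)+v(s)\big)ds. \tag{8}$$
For $0\le t\le T$, let $\Pi_t$ be the orthogonal projection of $\mathcal D\times L^2_\mu$ onto the closed subspace
$$\mathcal G_t=\{(\eta,h):\ h(s)=-N(s)\eta\ \text{ for a.e. }s<t\}.$$

***Lemma 2:*** Let $L=L_\mu$ and $v\in L^2_\mu$. Then $e(t)=M(t)\theta(t)$ for $t<T$, where $\theta(t)$ is the first component of $\Pi_t(p,v)$.

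***Proof:*** The vector $\theta(t)$ minimizes $\|\eta-p\|^2+\int_0^t\mu\|N\eta+v\|^2ds$. Hence
$$(I+W(t))\theta(t)=p-\int_0^t\mu N^*v\,ds.$$
Since $W$ is locally Lipschitz, $\theta$ is locally absolutely continuous. Also $\theta(0)=p$, and almost everywhere
$$\dot\theta=-\mu(I+W)^{-1}N^*(N\theta+v).$$
By (4), the ranges of $N(s)^*$ and $W(s)$ lie in $\mathcal D_s$. Therefore $\dot\theta(s)\in\mathcal D_s$, and (4) gives
$$M(t)\theta(t)=M(t)p+\int_0^tS(t-s)M(s)\dot\theta(s)\,ds.$$
Since $M\dot\theta=-L_\mu(CM\theta+v)$, the function $M\theta$ solves (8). ∎

### B. Robustness Analysis

***Theorem 1:*** Under Assumptions 1 and 2, let $L=L_\mu$. For $v\in L^2_\mu$ and $t<T$,
$$\|e(t)\|^2\le\|M(t)\|^2\Big(\|e(0)\|^2+\|d\|_{L^2}^2+\int_0^t\mu\|v\|^2ds\Big). \tag{9}$$
Moreover, the following statements are equivalent.

1. The weight $\mu$ is determining.
2. For all $e(0)$ and $d$, with $v=0$, we have $e(t)\to0$ as $t\to T$.
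3. For all $e(0)$, $d$ and $v\in L^2_\mu$, we have $e(t)\to0$ as $t\to T$.
4. Some map of the measurement $y|_{[0,T)}$, linear or not, returns $z(T)$ for all $z(0)$, $d$ and $v\in L^2_\mu$.

***Proof:*** Projections have norm at most one, and $e(t)$ does not depend on the noise after time $t$. Thus Lemma 2 gives (9).

The subspaces $\mathcal G_t$ decrease, and their intersection over $t<T$ is $\mathcal G_T$. Hence $\Pi_t\to\Pi_T$ strongly, and
$$\lim_{t\to T}e(t)=M(T)\theta(T), \tag{10}$$
where $\theta(T)$ is the first component of $\Pi_T(p,v)$.

The trajectory with data $\theta(T)$ has its output in $L^2_\mu$. So 1 implies 3. Clearly 3 implies 2 and 4.

Suppose 2 holds. The vectors $\Pi_T(p,0)$ are dense in $\mathcal G_T$, because an element $(\eta,-N\eta)$ orthogonal to all of them has $\eta=0$. By (10), the bounded map $(\eta,h)\mapsto M(T)\eta$ vanishes on these vectors. It therefore vanishes on $\mathcal G_T$, which is statement 1.

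If 1 fails, take a trajectory with $Cz\in L^2_\mu$ and $z(T)\ne0$. The noise $v=-Cz$ makes its measurement equal to that of the zero trajectory, so 4 fails. ∎

***Remark 2:*** The number $\|M(t)\|$ is the worst-case error amplification when $L=0$. By (9), the correction never increases it, however fast $\mu$ grows. This is what we mean by absence of peaking. It concerns a start at time zero. Bounds uniform in the starting time cannot be expected in general [19].

***Theorem 2:*** Under Assumptions 1 and 2, the following are equivalent.

(i) For every $s\in[0,T)$, each trajectory of (3) on $[s,T]$ with $Cz=0$ on $[s,T]$ satisfies $z(T)=0$.

(ii) There is a gain $L$ such that $e(t)\to0$ as $t\to T$, for every starting time $s\in[0,T)$, every $e(s)\in Z$ and every $d\in L^2(s,T;U)$.

If (i) holds and $\delta>0$, the gain in (ii) can be chosen so that, for a start at time zero,
$$\|e(t)\|\le(\|M(t)\|+\delta)\big(\|e(0)\|^2+\|d\|^2_{L^2}\big)^{1/2}. \tag{11}$$

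***Proof:*** Assume (ii). If $Cz=0$ on $[s,T]$ and $\hat z(s)=0$, then $\hat z$ stays zero. Hence $z(T)=0$.

Now assume (i).

***1. A finite-window estimate.*** Given $s<T$, $h\in Z$ and $\kappa>0$, there are $t\in(s,T)$ and $a\ge1$ such that every trajectory on $[s,T]$ satisfies
$$|\langle z(T),h\rangle|\le\kappa\|(z(s),d)\|+a\|Cz\|_{L^2(s,t)}. \tag{12}$$
Otherwise, take $t_m\uparrow T$ and data of norm one that violate (12) with $t=t_m$ and $a=m$. A weak limit of a subsequence has zero output on $[s,T]$ and $|\langle z(T),h\rangle|\ge\kappa$. This contradicts (i).

Let $(h_k)$ list each vector of an orthonormal basis of $Z$ infinitely often. Set $t_1=0$. Apply (12) successively with $(s,h,\kappa)=(t_k,h_k,1/k)$ to obtain $t_{k+1}$ and $a_k$. We may enlarge $t_{k+1}$, so we can arrange $t_k\uparrow T$.

***2. Choice of the gain.*** Choose a weight with $\mu\ge a_k^2$ on $[t_k,t_{k+1}]$. Choose a positive continuous function $\varepsilon$ on $[0,T)$ with $\varepsilon\le\varepsilon_0/a_k$ on $[t_k,T)$ for every $k$, where $0<\varepsilon_0\le1$. Add a fictitious input to the model:
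$$\dot z=Az+Bd+\varepsilon(t)w,\qquad w\in L^2(0,T;Z). \tag{13}$$
Lemma 2 and Theorem 1 use only the strong continuity of $M$ and property (4). They therefore apply to (13), with $w$ included in the data. Let $L$ be the gain (6) of this enlarged model.

Let $z$ solve (13) with $Cz\in L^2_\mu$. On $[t_k,T]$, compare it with the trajectory of (3) having the same value at $t_k$ and the same $d$. Their difference is at most $c\,a_k^{-1}\|w\|_{L^2(t_k,T)}$. Thus (12) gives
$$|\langle z(T),h_k\rangle|\le\frac ck+\Big(\int_{t_k}^T\mu\|Cz\|^2dt\Big)^{1/2}+c\|w\|_{L^2(t_k,T)},$$
with $c$ independent of $k$. The right-hand side tends to zero, so $z(T)=0$. Hence $\mu$ is determining for (13).

Theorem 1 now gives convergence from time zero for all $d$ and $w$. The input $w$ increases $\|M(t)\|$ by at most $c\varepsilon_0$, which gives (11) for small $\varepsilon_0$.

***3. Later starting times.*** If $e(s)=0$, extend $e$ and $d$ by zero to $[0,s]$ and use Step 2. By linearity, it remains to treat $d=0$ with arbitrary $e(s)$.

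Take a smooth scalar function $\vartheta$ that vanishes near $[0,s]$ and equals one near $T$. Then $\vartheta e$ solves the error equation of (13) from time zero, with $w=\dot\vartheta e/\varepsilon\in L^2$. So $\vartheta e\to0$, and hence $e\to0$. ∎

### C. Gain Thresholds for the Heat Equation

Theorem 2 does not say how fast the weight must grow. We now answer this for three configurations, using the gain (6) without a fictitious input.

Let $\Omega\subset\mathbb R^n$ be a bounded connected smooth domain, and let $\omega\subset\Omega$ be nonempty and open. Consider
$$\partial_tz=\Delta z+f\ \text{ in }\Omega,\qquad \partial_\nu z=d\ \text{ on }\partial\Omega. \tag{14}$$

- **(H1) Sensor patch.** The flux $d\in L^2((0,T)\times\partial\Omega)$ is unknown, $f=0$, and $y=z|_\omega$.
- **(H2) Rod.** Here $\Omega=(0,1)$, $f=0$ and $z_x(t,0)=0$. The flux $z_x(t,1)\in L^2(0,T)$ is unknown, and $y=z(t,0)$.
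- **(H3) Disturbed sensor patch.** This is (H1) with a second unknown input $f\in L^2((0,T)\times\omega)$, extended by zero. The interface $\Sigma=\partial\omega\cap\Omega$ is a $C^2$ hypersurface, with $\omega$ locally on one side.

For (H1) and (H3), the energy estimate gives Assumptions 1 and 2 on $Z=L^2(\Omega)$. It also gives $z\in L^2(0,T;H^1(\Omega))$.

For (H2), take $Z=\{z\in L^2:\chi z\in H^1\}$, where $\chi$ is smooth, equals one near $0$ and vanishes near $1$. The function $\chi z$ solves a homogeneous Neumann problem with an $L^2$ source, so it is continuous in $H^1$. The assumptions follow.

***Theorem 3:*** Let $\mu$ be a weight.

(a) In (H1), $\mu$ is determining if and only if $\int_0^T\mu\,dt=\infty$.

(b) In (H2), $\mu$ is determining if and only if $\int_0^T\mu(t)(T-t)^k\,dt=\infty$ for every integer $k\ge0$.

(c) In (H3), suppose that for some $\alpha>0$ the function $(T-t)^\alpha\log\mu(t)$ is positive and nondecreasing near $T$. Then $\mu$ is determining if
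$$\int_0^T\frac{\log^+\mu(t)}{\sqrt{T-t}}\,dt=\infty. \tag{15}$$

(d) In (H3), suppose that $\omega=\Omega\cap\{x_1<0\}\ne\Omega$ and that $\mu$ is nondecreasing near $T$. If (15) fails, then $\mu$ is not determining.

For example, with a flat interface the weight $\exp((T-t)^{-\beta})$, $\beta>0$, gives exact rejection precisely when $\beta\ge1/2$. By Theorem 1, each threshold also identifies the noise classes $L^2_\mu$ under which any estimator can be exact.

***Proof of (a):*** If $\int\mu=\infty$ and $Cz\in L^2_\mu$, continuity gives $z(T)=0$ on $\omega$. Spatial analyticity then gives $z(T)=0$ on $\Omega$. If $\int\mu<\infty$, the solution $z=1$ shows that $\mu$ is not determining. ∎

***Proof of (b):*** After even reflection at $x=0$, the output is smooth near $T$, and $y^{(k)}(T)=\partial_x^{2k}z(T,0)$. If all the integrals diverge and $y\in L^2_\mu$, these derivatives all vanish. The even analytic function $z(T,\cdot)$ is then zero.

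If the integral converges for some $k$, consider the heat polynomial
$$z(t,x)=\sum_{i=0}^k\frac{k!}{(k-i)!}(t-T)^{k-i}\frac{x^{2i}}{(2i)!}.$$
Its output $(t-T)^k$ lies in $L^2_\mu$, and $z(T)\ne0$. ∎

In (H3), the function $z(T)$ need not be analytic across $\Sigma$. The next proof shows instead that its Borel transform along each normal is quasi-analytic.

***Proof of (c):*** Let $z$ solve (14) with $z|_\omega\in L^2_\mu$. As in (a), $z(T)=0$ on $\omega$. Write $\tau=T-t$ and put
$$I_j=[4^{-j-1},4^{1-j}],\qquad \varphi_j=\log\mu(T-4^{1-j}).$$
For a sufficiently large $j_0\ge2$, the hypotheses give
$$\varphi_{j+1}\ge4^\alpha\varphi_j>0\quad(j\ge j_0),\qquad \sum_{j\ge j_0}2^{-j}\varphi_j=\infty. \tag{16}$$
Constants $c$ below may depend on $z$, $\mu$ and the geometry, but not on $j$.

***1. Decomposition near the interface.*** Place the origin at a point of $\Sigma$, and let $\nu$ now denote the unit normal pointing out of $\omega$. Choose $R>0$ so that the open ball with center $R\nu$ and radius $R$ does not meet $\omega$.

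Take $\chi\in C_c^\infty(\Omega)$ equal to one near the origin. Take $\psi\in C_c^\infty(1/4,4)$ with $\sum_{j\in\mathbb Z}\psi(4^j\tau)=1$ for $\tau>0$. Define
$$\Lambda_j(g)=\int_{I_j}\int_\omega\psi(4^j\tau)\,\chi(x)\,f(T-\tau,x)\,g(\tau,x)\,dx\,d\tau.$$
Let $G(\tau,x)=(4\pi\tau)^{-n/2}e^{-x\cdot x/(4\tau)}$, with the bilinear product when $x$ is complex. Duhamel's formula for $\chi z$ on $\mathbb R^n$ gives
$$\chi z(T)=z_*+\sum_{j\ge j_0}z_j,\qquad z_j(x')=\Lambda_j\big(G(\tau,x'-x)\big). \tag{17}$$
The series converges in $L^2$, and each $z_j$ is entire.

The term $z_*$ contains the initial data, the remaining part of $\chi f$, and the source $-2\nabla\chi\cdot\nabla z-z\Delta\chi$. The remaining part of $\chi f$ is supported in $\tau\ge4^{-j_0}$, and the last source vanishes near the origin. Hence $z_*$ is analytic near the origin.

***2. Weak smallness of the source.*** Let $|g|_j$ be the supremum of $|g|+|\partial_\tau g|+|\nabla g|+|\Delta g|$ on $I_j\times\omega$. We claim that
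$$|\Lambda_j(g)|\le c\,4^je^{-\varphi_j/10}\,|g|_j. \tag{18}$$

By monotonicity of $\mu$ near $T$, the norm of $z(T-\cdot)$ in $L^2(I_j\times\omega)$ is at most $ce^{-\varphi_j/2}$. For $0<\delta\le1$, take $\kappa_\delta\in C_c^\infty(\omega)$ equal to one at the points of $\omega$ at distance at least $\delta$ from $\partial\omega$. Its derivatives of order $k\le2$ can be bounded by $c\delta^{-k}$.

In $\Lambda_j(\kappa_\delta g)$, substitute $f=\partial_tz-\Delta z$ and integrate by parts. This bounds it by $c4^j\delta^{-2}e^{-\varphi_j/2}|g|_j$.

The set where $1-\kappa_\delta\neq0$ meets $\omega\cap\operatorname{supp}\chi$ in a set of measure at most $c\delta$. Since $f\in L^2$, we get $|\Lambda_j((1-\kappa_\delta)g)|\le c\delta^{1/2}|g|_j$. The choice $\delta=e^{-\varphi_j/5}$ proves (18).

By (16) and (18), the series (17) converges locally uniformly with all its derivatives. So $z(T)$ is smooth near the origin. Since it vanishes on $\omega$, all its derivatives vanish at the origin.

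Put $F_j(\zeta)=z_j(\zeta\nu)$ and $F_*(\zeta)=z_*(\zeta\nu)$. Then
$$F_*^{(m)}(0)+\sum_{j\ge j_0}F_j^{(m)}(0)=0\qquad(m\ge0). \tag{19}$$

***3. The Borel transform of the heat kernel.*** Fix $\tau\in I_j$ and $x\in\omega$. Set $\lambda=1/(2\sqrt\tau)\in[1,2^j]$ and $g(\zeta)=G(\tau,\zeta\nu-x)$. Then
$$|g(\zeta)|=\pi^{-n/2}\lambda^n\exp\Big(\lambda^2\big[(\operatorname{Im}\zeta)^2-|(\operatorname{Re}\zeta)\nu-x|^2\big]\Big).$$
The bracket is always at most $|\zeta|^2$. If $0\le\operatorname{Re}\zeta\le R$, the exterior ball gives $|(\operatorname{Re}\zeta)\nu-x|\ge\operatorname{Re}\zeta$. Hence, for $|\zeta|\le R$, the bracket is at most $|\zeta|^2q(\arg\zeta)$, where
$$q(\beta)=\sin^2\beta-\max(\cos\beta,0)^2.$$
The function $q$ is 2-Lipschitz and $|q|\le1$. Also $q(-\beta/2)=-\cos\beta$ for $|\beta|\le\pi$.

Let $s=|s|e^{i\phi}$ with $|\phi|\le\pi$, and use (2) with $r=1+\lambda|s|$. On the contour, $\zeta=su^{-1/2}$ satisfies
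$$\lambda^2|\zeta|^2\le r,\qquad |\zeta|^2\le|s|/\lambda.$$
We estimate the exponential factor of $|g(\zeta)e^u|$ in three cases.

- On the two rays, it is at most $e^{r-|u|}$, which has integral one over $|u|\ge r$.
- On the circle, if $|s|>R^2\lambda$, its exponent is at most $2r\le2+2|s|^2/R^2$.
- On the circle $u=re^{i\beta}$, if $|s|\le R^2\lambda$, then $|\zeta|\le R$ and $\lambda^2|\zeta|^2\in[r-2,r]$. Its exponent is therefore at most
$$r\cos\beta+r\,q(\phi-\beta/2)+2\le2r|\phi|+2\le2\pi\lambda\operatorname{dist}(s,\mathbb R_+)+2\pi+2.$$

Applying $\partial_\tau$, $\nabla_x$ or $\Delta_x$ to $g$ multiplies it by a factor of size at most $c\lambda^4(1+|\zeta|)^2$. These derivatives commute with $\mathcal B$, and the same contour can be used for them. Therefore
$$|\mathcal Bg(s)|_j\le c\,2^{(n+5)j}\exp\big(2\pi2^j\operatorname{dist}(s,\mathbb R_+)+c|s|^2\big).$$

Let $K_j=\mathcal BF_j$, so that $K_j(s)=\Lambda_j(\mathcal Bg(s))$. By (18) and the geometric growth of $\varphi_j$,
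$$|K_j(s)|\le c\,e^{-\varphi_j/20}\exp\big(2\pi2^j\operatorname{dist}(s,\mathbb R_+)+c|s|^2\big)\qquad(s\in\mathbb C). \tag{20}$$

***4. Quasi-analyticity.*** Fix $S>0$ and $m\ge1$. Apply Cauchy's estimate with radius $\min(1,m2^{-j})$ to (20). On $[0,S]$ this gives
$$|K_j^{(m)}|\le c_S\,e^{2\pi m}\max(m,2^j)^m\,e^{-\varphi_j/20}.$$
Let $j(m)$ be the least $j\ge j_0$ with $\varphi_j\ge m$, and put $b_m=\max(m,2^{j(m)})$. By (16), $\varphi_{j(m)+i}\ge4^{\alpha i}m$. Hence
$$\sum_{j\ge j_0}\max(m,2^j)^me^{-\varphi_j/20}\le b_m^m\Big[\sum_{j\ge j_0}e^{-\varphi_j/20}+\Big(\sum_{i\ge1}2^ie^{-4^{\alpha i}/20}\Big)^m\Big]\le c^{m+1}b_m^m.$$
The function $\mathcal BF_*$ is entire and $b_m\ge m$. So $K=\mathcal BF_*+\sum_jK_j$ is smooth on $[0,S]$ and satisfies the derivative bounds of Lemma 1. By (19), it vanishes at $0$ with all its derivatives.

Furthermore, (16) gives
$$\sum_{m\ge1}2^{-j(m)}=\frac12\sum_{j\ge j_0}2^{-j}\lfloor\varphi_j\rfloor=\infty.$$
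The terms $2^{-j(m)}$ are nonincreasing. By Cauchy condensation, the series $\sum\min(1/m,2^{-j(m)})=\sum1/b_m$ also diverges. Lemma 1 now shows that $K=0$ on $[0,S]$, and hence on $[0,\infty)$.

***5. Return to the state.*** By (20), $\sum_j|K_j(s)|\le ce^{cs^2}$ for $s\ge0$. For small $\xi>0$, formula (1) and dominated convergence give
$$z(T,\xi\nu)=\int_0^\infty K(\xi u)e^{-u^2}du=0.$$
This argument applies at every point of $\Sigma$.

Let $O$ be a component of $\Omega\setminus\overline\omega$. Since $\Omega$ is connected, $\partial O$ meets $\Sigma$. Near such a point, short normal segments fill an open subset of $O$. The function $z(T)$ is analytic in $O$ and vanishes near the foot of each segment. It therefore vanishes on these segments, and then on $O$. Thus $z(T)=0$ almost everywhere in $\Omega$. ∎

***Proof of (d):*** We construct a solution whose temperature and flux on the interface are both $O(1/\mu)$, but whose final state is nonzero.

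For $j\ge j_0$, with $j_0$ large, put
$$n_j=\lceil\log^+\mu(T-4^{-j-1})\rceil+2j,\qquad a_j=6\cdot2^{-j}.$$
Monotonicity and the failure of (15) give $\sum n_ja_j<\infty$. Therefore
$$E(k)=\prod_{j\ge j_0}\Big(\frac{1-e^{-ia_jk}}{ia_jk}\Big)^{n_j}$$
is the Fourier transform of a compactly supported probability measure on $[0,\infty)$. In particular, $E$ is entire and real on the imaginary axis.

For $\operatorname{Im}k\le0$, each fraction has modulus at most $\min(1,2/(a_j|k|))$. In this half-plane, $E$ thus decays faster than every power, and $|E(k)|\le e^{-n_j}$ when $|k|\ge2^j$. The measure therefore has a smooth density, and $E$ is a Schwartz function on $\mathbb R$.

Define $H(\tau)=\tau^{-1}E(\tau^{-1/2})$ for $0\le\arg\tau\le\pi$, with $H(0)=0$. It has the following properties.

- It is holomorphic in the upper half-plane and continuous on its closure.
- It is $O(1/|\tau|)$ at infinity and real for $\tau<0$.
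- It is smooth on $[0,\infty)$, with all derivatives zero at $0$.

For $4^{-j-1}\le\tau\le4^{-j}$ and $j\ge j_0$, we also have
$$|H(\tau)|\le4^{j+1}e^{-n_j}\le\frac4{\mu(T-\tau)}. \tag{21}$$

For $x_1\ge0$, define the single-layer potential
$$z(T-\tau,x)=\int_0^\infty\frac{e^{-x_1^2/(4r)}}{\sqrt{4\pi r}}\operatorname{Re}H(\tau+r)\,dr.$$
It solves the heat equation for $x_1>0$. At $x_1=0$, its derivative in $x_1$ is $g_1(\tau)=-\frac12\operatorname{Re}H(\tau)$.

Cauchy's theorem in the upper half-plane, applied to $r^{-1/2}H(\tau+r)$, gives
$$\int_0^\infty r^{-1/2}H(\tau+r)\,dr=i\int_0^\infty r^{-1/2}H(\tau-r)\,dr.$$
Since $H$ is real on the negative axis, the value of $z$ at $x_1=0$ is
$$g_0(\tau)=-\int_0^\tau\frac{\operatorname{Im}H(\tau-r)}{\sqrt{4\pi r}}\,dr.$$
Both $g_0$ and $g_1$ are smooth on $[0,T]$. By (21) and monotonicity, both are $O(1/\mu(T-\tau))$ as $\tau\to0$.

For $x_1<0$, set $z(T-\tau,x)=g_0(\tau)+x_1g_1(\tau)$. Then $z$ and $\nabla z$ are continuous across the interface. So $z$ solves (14) with a bounded flux $d$ and a bounded source $f$ that vanishes outside $\omega$. Its output lies in $L^2_\mu$, because $1/\mu$ is bounded near $T$.

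For $x_1>0$, the substitution $\sigma=1/(4r)$ writes $z(T,x)$ as a Laplace transform evaluated at $x_1^2$. The transformed function is nonzero, since $\operatorname{Re}H(r)\sim1/r$ at infinity. So $z(T)$ cannot vanish on an interval of positive values of $x_1$. Hence $z(T)\ne0$. ∎

In configuration (H1), no other gain can improve on the threshold.

***Corollary 1:*** Consider (H1), and let $\ell$ be a weight. A gain with $\|L(t)\|\le\ell(t)$ that gives $e(t)\to0$ for all $e(0)$ and $d$ exists if and only if $\int_0^T\ell=\infty$.

***Proof:*** If the integral diverges, take $\mu$ to be a small multiple of $\ell$. Then apply (7), Theorem 3(a) and Theorem 1.

Suppose the integral is finite, $d=0$ and $e(t)\to0$. Choose $s$ with $\int_s^T\ell\le1/2$, and split the spectrum of the Neumann operator $-\Delta$ at $\lambda>0$. Integrate the high modes forward from $s$ and the low modes backward from $T$. This gives
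$$\|e(t)\|\le e^{-\lambda(t-s)}\|e(s)\|+\int_s^Te^{-\lambda(t-r)}\ell(r)\|e(r)\|\,dr.$$
Hence $\sup_{s\le t<T}e^{\lambda(t-s)}\|e(t)\|\le2\|e(s)\|$. Letting $\lambda\to\infty$ shows that $e=0$ on $[s,T)$. Finitely many repetitions give $e(0)=0$, so no nonzero initial error is cancelled. ∎

## IV. Examples

### A. Example 1

Consider the integrator chain that underlies [1]:
$$\dot z_i=z_{i+1}\quad(i<N),\qquad \dot z_N=d,\qquad y=z_1.$$
Here $d$ contains the disturbance and the whole unknown nonlinearity of the last equation.

If $z(T)\ne0$, Taylor's formula gives $|y(t)|\ge c(T-t)^{N-1}$ near $T$. The output $y=(t-T)^{N-1}$ attains this order. Thus $\mu$ is determining exactly when
$$\int_0^T\mu(t)(T-t)^{2N-2}dt=\infty.$$
Theorem 3(b) is the case $N=\infty$ of this condition. For every weight, (9) gives
$$\|e(t)\|\le\exp(t)\sqrt{1+t}\,\big(\|e(0)\|^2+\|d\|_{L^2}^2\big)^{1/2}.$$
This bound depends on neither $N$ nor $T$. Shortening the prescribed time therefore causes no peaking.

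### B. Example 2

As in [1], the disturbance can be estimated by adding it to the state. In (H1), suppose $d\in H^1(0,T;L^2(\partial\Omega))$. Take $(z,d)$ as the state and $\dot d$ as the unknown input. Assumptions 1 and 2 still hold.

Let $\mu(t)=T/(T-t)$, the basic scaling function of [1]. If the output lies in $L^2_\mu$, then $z(T)=0$ by Theorem 3(a).

Since $d\in H^1$ and the heat semigroup is analytic, $z\in C^1((0,T];L^2(\Omega))$. The weak form of (14) at time $T$ then reads
$$\int_\Omega\partial_tz(T)\,g=\int_{\partial\Omega}d(T)\,g$$
for all smooth $g$ with zero normal derivative. Compactly supported $g$ give $\partial_tz(T)=0$, and general $g$ then give $d(T)=0$.

So $\mu$ is determining for the extended system. By Theorem 1, a gain of size $O(1/(T-t))$ recovers both the temperature and the entire boundary flux at time $T$, from any interior patch.

## V. Conclusion

Exact rejection of unknown inputs by a prescribed-time observer does not require a finite integrator chain. Under Assumptions 1 and 2, rejection from every starting time is equivalent to unique continuation on every terminal interval. For the heat equation, the required weight depends on where the disturbances act relative to the sensor, and it has been identified in three configurations.

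The observers are infinite-dimensional when the plant is, and no convergence rate before $T$ is claimed. Nonlinearities are covered only when they enter through the unknown-input channel. The necessity of (15) for curved interfaces remains open.

## References

[1] A. Abedou and O. Mameche, "Prescribed-time observer is naturally robust against disturbances and uncertainties," arXiv:2509.16836, 2025.

[2] J. Holloway and M. Krstic, "Prescribed-time observers for linear systems in observer canonical form," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[4] F. J. Bejarano and L. Fridman, "High order sliding mode observer for linear systems with unbounded unknown inputs," *Int. J. Control*, vol. 83, 2010.

[5] M. A. Demetriou and I. G. Rosen, "Unknown input observers for a class of distributed parameter systems," *Proc. IEEE CDC–ECC*, 2005.

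[6] H. Feng and B.-Z. Guo, "New unknown input observer and output feedback stabilization for uncertain heat equation," *Automatica*, vol. 86, 2017.

[7] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

[8] D. Steeves, M. Krstic, and R. Vazquez, "Prescribed-time $H^1$-stabilization of reaction-diffusion equations by means of output feedback," *Proc. European Control Conf.*, 2019.

[9] S. Xiang, "Quantitative rapid and finite time stabilization of the heat equation," arXiv:2010.04696, 2020.

[10] P. Guzmán, H. Parada, and C. Calle-Cárdenas, "Rapid stabilization of the heat equation with localized disturbance," arXiv:2512.19160, 2025.

[11] A. Bensoussan, *Filtrage optimal des systèmes linéaires*. Dunod, 1971.

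[12] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, 2004.

[13] N. I. Akhiezer, *The Classical Moment Problem*. Oliver & Boyd, 1965.

[14] A. Hartmann, K. Kellay, and M. Tucsnak, "From the reachable space of the heat equation to Hilbert spaces of holomorphic functions," *J. Eur. Math. Soc.*, vol. 22, 2020.

[15] A. Strohmaier and A. Waters, "Analytic properties of heat equation solutions and reachable sets," *Math. Z.*, vol. 302, 2022.

[16] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[18] M. Tucsnak and G. Weiss, *Observation and Control for Operator Semigroups*. Birkhäuser, 2009.

[19] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 2023.
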